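\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\off}{\mathrm{off}}

\title{Sample Thresholds for Coupled Tensor Completion and Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many observations are saved by coupling. Consider $L$ random $n\times n\times n$ tensors of CP rank $r\le n^2$ that share the factor matrix of one mode. We give a polynomial-time method that completes each of them from
\[
m_*=rn\,\max\Big\{1,\ (n/L)^{1/2},\ \big(\min(r,n)^2/L\big)^{1/4}\Big\}
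\]
observed entries per tensor, up to a factor $n^\varepsilon$. We also prove a matching lower bound, for noisy observations, against polynomials of degree $n^{\Omega(1)}$. Coupling can therefore close the whole gap between the $rn^{3/2}$ entries used by efficient methods for a single tensor and the statistical limit $rn$. From fully observed tensors, the method recovers all rank-one terms up to rank nearly $\min\{n^{3/2}L^{1/4},n^2\}$, beyond the $n^{3/2}$ barrier for a single tensor. A coupled matrix with a Gaussian private factor helps less. For one tensor of rank $r\ge\sqrt n$, it leads to the threshold $rn\sqrt{\min(r,n)}$, however large the matrix is.
\end{abstract}

\section{Introduction}
Completing a low-rank tensor from a few entries is a basic task in recommendation, multi-task learning and data fusion. An $n\times n\times n$ tensor of CP rank $r$ has about $3rn$ parameters. However, the known polynomial-time methods for noisy tensors with centered random factors need about $rn^{3/2}$ entries, and they stop working near rank $n^{3/2}$ even when nothing is missing. In practice, scarce data are often supplemented by \emph{coupling}: the tensor is analyzed together with other matrices or tensors that describe the same users, patients or samples \citep{acar}.

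\citet{wym} pointed out that coupled factorization is non-convex and lacked guarantees. They introduced convex coupled norms and derived excess risk bounds suggesting that joint completion can outperform separate completion. Their work raises the question that we address here. How many observations does a shared mode save for an efficient algorithm, and does it matter whether the side information is a matrix or a collection of tensors?

We answer this for random factors at all ranks up to $n^2$. Second moments reveal the span of the shared factors, and fourth moments reveal the individual factors. Both can be pooled over $L$ tensors, but the first task becomes cheaper by $L^{1/2}$ and the second only by $L^{1/4}$. Once the shared factors are known, about $rn$ entries complete each tensor.

The paper makes the following contributions.
\begin{itemize}
\item A method, built from spectral computations and convex programs, that completes coupled tensors from $n^\varepsilon m_*$ entries each.
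\item Polynomial-time decomposition of coupled third-order tensors of rank up to $n^{2-\varepsilon}$.
\item A low-degree lower bound that matches all three terms of $m_*$.
\item Matching bounds, for $r\ge\sqrt n$, in the basic setting of one tensor and one matrix.
\end{itemize}

Section~2 reviews earlier work. Section~3 gives the model and the pooled statistics, and Section~4 gives the convex programs. Section~5 states the theorems, Section~6 evaluates the threshold in several regimes, and Section~7 concludes. The proofs are in the appendices.

\section{Related Work}
For a single tensor, the sample size $n^{3/2}$ is attained by sum-of-squares and spectral methods, and improving it is tied to refuting random 3-XOR formulas \citep{bm,ms}. \citet{kp} complete random tensors exactly from $\tilde O(rn^{3/2})$ entries. \citet{mss} decompose random tensors up to rank nearly $n^{3/2}$, and \citet{wein} gives low-degree evidence that this is optimal. A recent preprint \citep{beyond} reaches rank about $n^{3/2}\sqrt\ell$ in time $n^{\tilde O(\ell)}$, so a polynomial gain in rank there costs superpolynomial time.

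For coupled data, \citet{sd} and \citet{sdd} give uniqueness conditions and algebraic algorithms for fully observed tensors. \citet{wm} bound the excess risk of a coupled tensor nuclear norm, and \citet{is} analyze alternating minimization with a covariate matrix. \citet{yx} obtain nearly linear sample size at fixed rank from one weak side vector per mode. The closest result is that of \citet{ln}, who complete a Tucker tensor from $\tilde O(nr^8)$ entries given the subspace of one mode. Their factors need not be random and their error bounds are finer than ours. To our knowledge, earlier work does not determine the joint dependence on $r$, $n$ and $L$, or show that a shared mode permits efficient completion beyond rank $n^{3/2}$.

We borrow several ideas. Fourth moments are the classical route to overcomplete independent component analysis \citep{foobi}, and our four-cycle statistic resembles the free kurtosis of \citet{nw}. We average with a version of the estimator of \citet{minsker}. The passage from $a^{\otimes2}$ to $a^{\otimes3}$ in Lemma~\ref{lem:sos} follows the lifting idea of \citet{hss}, and the rounding is that of \citet{mss}. The lower bound starts from the cumulant inequality of \citet{sw}. Conditional cumulants were combined with that inequality by \citet{egv}. Lemma~\ref{lem:haar} is a non-asymptotic form of the Weingarten cumulant expansion of \citet{cs}.

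\section{Proposed Method}
Let $1\le r\le n^2$ and $L\ge1$. We consider tensors coupled on their first mode,
\begin{equation}\label{eq:model}
(\T_l)_{ijk}=\sum_{s=1}^r A_{is}(B_l)_{js}(C_l)_{ks},\qquad l\in[L],\quad i,j,k\in[n].
\end{equation}
The entries of $A,B_l,C_l\in\R^{n\times r}$ are independent, with mean zero, variance one and bounded sub-Gaussian norm. Each tensor entry thus has variance $r$. It is observed independently with probability $p=m/n^3\le 1$, with independent $N(0,\sigma^2r)$ noise, where $0\le\sigma\le1$. We write $\Omega$ for the set of observed positions. The \emph{standard model} is the case in which $A$ is Gaussian and $B_l,C_l$ have uniform $\pm1$ entries.

We may also be given a \emph{coupled matrix} $M=AV^\top$, observed in full and without noise. Here $V\in\R^{n'\times r}$ is an independent standard Gaussian matrix and $n'\ge r$.

\textbf{Notations:} Put $q=\min(r,n)$ and $\mu=m/(rn)=pn^2/r$. Let $U=A/\sqrt n$, with columns $a_s$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\circ$, $\otimes$ and $\odot$ denote the outer, Kronecker and columnwise Kronecker products. We identify $\R^n\otimes\R^n$ with $n\times n$ matrices. The map $\off(\cdot)$ sets the diagonal to zero, and $\Delta$ is its $n^2\times n^2$ matrix. Put $\varphi(u)=\off(uu^\top)$, and let $\Phi\in\R^{n^2\times r}$ have columns $\varphi_s=\varphi(a_s)$.

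For a given tensor, $x_{jk}=\sum_s a_s(B_l)_{js}(C_l)_{ks}\in\R^n$ is a rescaled mode-1 fiber. Its unbiased estimate $y_{jk}$ consists of the observed values divided by $p\sqrt n$, with zeros at missing positions.

\subsection{Existing Coupled Norms}
The norms of \citet{wym} link the data through the trace norm of a concatenation,
\[
\|[T_{(1)};M]\|_{\mathrm{tr}}=\mathrm{tr}\big[(T_{(1)}T_{(1)}^\top+MM^\top)^{1/2}\big],
\]
where $T_{(1)}$ is the mode-1 unfolding. The side data enter only through their second moment, which estimates a multiple of $AA^\top$. This leaves $A$ undetermined up to a rotation. We resolve the rotation by pooling a fourth moment as well.

\subsection{Pooled Statistics}
Fix $\varepsilon\in(0,1)$ and set
\[
\gamma=\varepsilon/10,\qquad d=\lfloor n^{1-\gamma}\rfloor,\qquad \delta=n^{-\gamma/3},\qquad \zeta=n^{-\gamma/7}.
\]
Our thresholds are constant for $L\ge n^2$, so the method uses at most $n^2$ tensors, including the one to be completed.

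Split $[n]$ into nearly equal parts $\cI_1,\cI_2,\cI_3$. We estimate $A$ three times, and run $t$ reads only fibers with $j,k\in\cI_t$. A \emph{piece} of a tensor consists of two disjoint $d$-sets $J_1,J_2\subset\cI_t$ on mode 2 and two disjoint $d$-sets $K_1,K_2\subset\cI_t$ on mode 3. From each tensor we take $2\lfloor n/(20d)\rfloor$ pieces with disjoint indices on both modes, and divide them equally into two batches. Each batch has $\Theta(n^\gamma L)$ pieces, and all pieces are independent given $A$.

The \emph{clipped average} of a family of matrices is obtained by capping the singular values of each at $n^{\gamma/2}L$ and then averaging.

\medskip\noindent\textbf{Step 1: the shared subspace.} If $r>d$, let $Q=I$. If $r\le d$ and $M$ is given, let $Q$ project onto its column space. Otherwise, let $Q$ project onto the $r$ leading left singular vectors of the clipped average, over the first batch, of
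\[
G=\frac1{d^2}\sum_{j\in J_1,\,k\in K_1}\off(y_{jk}y_{jk}^\top).
\]

\noindent\textbf{Step 2: four-cycles.} For each piece of the second batch, form
\[
Y_j=\frac{Q[y_{jk}]_{k\in K_1}}{\sqrt d},\qquad Y_j'=\frac{Q[y_{jk}]_{k\in K_2}}{\sqrt d},\qquad
W_h=\frac1d\sum_{j\in J_h}\Delta(Y_j\otimes Y'_j)\quad(h=1,2).
\]
Let $\hat S$ be the symmetric part of the clipped average of $S=W_1W_2^\top$. Each term of $S$ multiplies the four fibers at the corners of a rectangle $\{j,j'\}\times\{k,k'\}$. The private factors average out, and $\hat S$ estimates $\Phi\Phi^\top$.

\section{Optimization}
The remaining steps use singular value decompositions and convex programs of polynomial size.

\medskip\noindent\textbf{Step 3: the shared factors.} Apply the sum-of-squares algorithm of \citet{mss}, recalled in Appendix~A, to the map $\varphi$ and the constraints
\begin{equation}\label{eq:system}
\|u\|^2=1,\qquad (u\otimes u)^\top\hat S(u\otimes u)\ge1-\delta .
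\end{equation}
It returns $r$ matrices. Let $\hat a_1,\dots,\hat a_r$ be their leading left singular vectors. Then solve
\begin{equation}\label{eq:repairA}
\min_{\tilde U=[\tilde a_s]}\|\tilde U\|\quad\text{s.t.}\quad\|\tilde a_s-\hat a_s\|\le\zeta,\quad\|\tilde a_s\|_\infty\le n^{-1/2}\log n\quad(s\in[r]).
\end{equation}
Align the labels of the three runs by matching nearest vectors up to sign.

\medskip\noindent\textbf{Step 4: the private factors.} For each of the nine blocks $[n]\times\cI_{t'}\times\cI_{t''}$ of $\T_l$, take $\tilde U$ from a run $t\notin\{t',t''\}$. Let $\hat b_s\hat c_s^\top$, with $\|\hat b_s\|=1$, be the best rank-one approximation of
\[
F_s=n^{-1}\big[\langle\tilde a_s,y_{jk}\rangle\big]_{j\in\cI_{t'},\,k\in\cI_{t''}}.
\]
Solve
\begin{equation}\label{eq:repairB}
\min_{\tilde B=[\tilde b_s]}\|\tilde U\odot\tilde B\|\quad\text{s.t.}\quad\|\tilde b_s-\hat b_s\|\le\sqrt\zeta\quad(s\in[r]).
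\end{equation}
The output tensor $\hat{\mathcal R}_s$ equals $n^{3/2}\,\tilde a_s\circ\tilde b_s\circ\hat c_s$ on this block. Programs \eqref{eq:repairA} and \eqref{eq:repairB} prevent the errors of the $r$ terms from adding coherently.

\section{Theoretical Analysis}
Define the thresholds with and without a coupled matrix,
\[
m_M=rn\max\Big\{1,\Big(\frac{q^2}{L}\Big)^{1/4}\Big\},\qquad
m_*=\max\Big\{m_M,\ rn\Big(\frac nL\Big)^{1/2}\Big\}.
\]
The parameters $r,L,m$ may depend on $n$. The first theorem shows that these sample sizes suffice (see Appendix~A for the proof).

\begin{thm}\label{thm:upper}
Fix $\varepsilon\in(0,1)$. Suppose that $m\ge n^\varepsilon m_*$, or that $M$ is given and $m\ge n^\varepsilon m_M$. Given $r$, $p$ and any $l\in[L]$, the method runs in polynomial time. With probability $1-o(1)$,
\[
\Big\|\sum_s\hat{\mathcal R}_s-\T_l\Big\|_\F^2\le n^{-\varepsilon/80}\,rn^3,
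\]
and, after relabeling,
\[
\max_{s\in[r]}\big\|\hat{\mathcal R}_s-A_{:s}\circ(B_l)_{:s}\circ(C_l)_{:s}\big\|_\F^2\le n^{-\varepsilon/80}\,n^3 .
\]
\end{thm}

The expected squared norms of the tensor and of each term are $rn^3$ and $n^3$, so both relative errors vanish. Taking $m=n^3$ gives a decomposition result.

\begin{col}
If the $L$ tensors are fully observed and $r\le n^{-\varepsilon}\min\{n^{3/2}L^{1/4},n^2\}$, then all rank-one terms of any one of them can be recovered in polynomial time, with vanishing relative error and probability $1-o(1)$.
\end{col}

For the lower bound, fix a position $e_0$ and write $\T_{e_0}$ for the entry there. A \emph{degree-$D$ predictor} is a polynomial of degree at most $D$ in the values observed on $\Omega\setminus\{e_0\}$. Its coefficients may be arbitrary functions of $\Omega$, and also of $M$ when $M$ is given. The zero predictor has risk $r$. The next theorem is proved in Appendix~B.

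\begin{thm}\label{thm:lower}
Fix $\varepsilon\in(0,1)$ and $\sigma\in(0,1]$ in the standard model. There is $c>0$ such that, for large $n$, every predictor $f$ of degree at most $n^c$ satisfies
\[
\E(f-\T_{e_0})^2\ge(1-n^{-c})\,r
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $M$ is not given and $m\le n^{-\varepsilon}m_*$;
\item[(b)] $M$ is given, $r\ge\sqrt n$, and $m\le n^{-\varepsilon}m_M$.
\end{enumerate}
If $m\le n^{-\varepsilon}rn$, the bound holds for all estimators, with or without $M$.
\end{thm}

The exponent $1/4$ is the delicate part. Between the $L^{1/2}$ and $L^{1/4}$ thresholds, the data reveal $AA^\top$, so the signal is easy to detect. We therefore give $AA^\top$ to the predictor and analyze the remaining Haar rotation. The second-order terms then cancel exactly.

\begin{col}
For one tensor and one coupled matrix, $n^{1+\varepsilon}r\sqrt q$ tensor entries suffice in polynomial time. For $r\ge\sqrt n$, low-degree predictors fail with $n^{1-\varepsilon}r\sqrt q$ entries in the noisy standard model.
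\end{col}

\section{Evaluation}
The table evaluates the threshold, up to factors $n^{\pm\varepsilon}$, in the main regimes. The first row is the known sample size for a single tensor.

\begin{center}
\begin{tabular}{lll}
\hline
Data & Rank & Entries per tensor\\
\hline
one tensor & any & $rn^{3/2}$\\
one tensor and a matrix & $\sqrt n\le r\le n$ & $r^{3/2}n$\\
one tensor and a matrix & $r\ge n$ & $rn^{3/2}$\\
$L$ tensors & $r\le\sqrt n$ & $rn+rn^{3/2}/L^{1/2}$\\
$L$ tensors & $r\ge n$ & $rn+rn^{3/2}/L^{1/4}$\\
$L\ge\max(n,q^2)$ tensors & any & $rn$\\
\hline
\end{tabular}
\end{center}

A bounded number of coupled tensors does not change the exponent. A coupled matrix changes it when $r$ is polynomially smaller than $n$, but not when $r\ge n$. Many tensors help at every rank. For example, at $r=n^{7/4}$ a single noisy tensor is below the threshold even when it is fully observed and coupled to a matrix. Yet $n^2$ coupled tensors of this rank can each be completed from a fraction $n^{-1/4+\varepsilon}$ of their entries.

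\section{Conclusion and Future Work}
We have found the low-degree sample threshold for tensors coupled on one mode, and a polynomial-time method that attains it. With enough tensors, completion reaches the statistical limit and decomposition reaches nearly quadratic rank.

Theorem~\ref{thm:lower} requires noise. Above the statistical limit it concerns low-degree polynomials, so it is evidence of hardness for general algorithms and not a proof of it. Theorem~\ref{thm:upper} assumes random factors and gives approximate recovery. Exact recovery without noise, partially shared factors, and the sharp threshold with a coupled matrix when $r<\sqrt n$ are left open.

\appendix
\section*{Appendices}

\section{Proof of the Upper Bound}
The hypotheses of Theorem~\ref{thm:upper} and $p\le1$ give
\begin{equation}\label{eq:hyp}
\mu\ge n^\varepsilon,\qquad r\le n^2/\mu,\qquad q/\mu^2\le n^{-2\varepsilon}\sqrt L .
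\end{equation}
Without $M$, we also have $n/\mu^2\le n^{-2\varepsilon}L$.

For a random variable $X\ge0$ and a number $b$, write $X\prec b$ if $(\E X^k)^{1/k}\le n^{o(1)}b$ for every fixed $k$. This relation is preserved by products, conditional expectations and maxima of polynomially many variables. It implies $\Pr(X>n^\eta b)=n^{-\omega(1)}$ for every fixed $\eta>0$.

We use the matrix Rosenthal inequality \citep[Theorem~A.1, after symmetrization and dilation]{cgt} in the following form. Let $Z_i$ be conditionally independent centered matrices of polynomial dimensions, and let $\E$ denote the conditional expectation. Then
\begin{equation}\label{eq:ros}
\max_i\|Z_i\|\prec b,\quad\Big\|\sum_i\E Z_iZ_i^\top\Big\|+\Big\|\sum_i\E Z_i^\top Z_i\Big\|\prec v
\quad\Longrightarrow\quad\Big\|\sum_iZ_i\Big\|\prec b+\sqrt v .
\end{equation}
In particular, for conditionally independent centered columns $z_s$,
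\begin{equation}\label{eq:cols}
\max_s\|z_s\|\prec b,\quad\Big\|\sum_s\E z_sz_s^\top\Big\|\prec v\quad\Longrightarrow\quad\|[z_s]\|\prec b+\sqrt v .
\end{equation}

Scalar concentration and \eqref{eq:cols} give
\[
\|a_s\|_\infty\prec n^{-1/2},\qquad|\langle a_s,a_t\rangle-1_{s=t}|\prec n^{-1/2},\qquad\|U\|^2\prec1+r/n,\qquad|(\T_l)_{ijk}|\prec\sqrt r .
\]
Given the factors, the entries of the $y_{jk}$ are independent. Their conditional second moments are $\prec r/(pn)=n/\mu$, and their absolute values are $\prec\sqrt r/(p\sqrt n)$. For a $d$-set $K$, put $X_j=d^{-1/2}[x_{jk}]_{k\in K}$. Applying \eqref{eq:ros} to its $r$ terms, given $A$ and $C_l$, yields
\begin{equation}\label{eq:slice}
\|X_j\|^2\prec1+r/d .
\end{equation}

\begin{lem}\label{lem:clip}
Suppose that $\Theta(n^\gamma L)$ conditionally independent matrices $Z_i$ have a common conditional mean $\bar Z$, and that their conditional second moments satisfy $\|\E Z_iZ_i^\top\|+\|\E Z_i^\top Z_i\|\prec L$. Then their clipped average $\hat Z$ satisfies $\|\hat Z-\bar Z\|\prec n^{-\gamma/2}$.
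\end{lem}
\begin{proof}
Let $H$ and $H'$ be the symmetric dilations of $Z_i$ before and after clipping at $b=n^{\gamma/2}L$. Then $-H^2/b\preceq H-H'\preceq H^2/b$ and $H'^2\preceq H^2$. The bias is therefore $\prec L/b=n^{-\gamma/2}$. By \eqref{eq:ros}, the fluctuation is $\prec b/(n^\gamma L)+n^{-\gamma/2}$.
\end{proof}

Let $H=(\Phi\otimes I)^\top(I\otimes\Phi)$. Viewed as an $r\times r$ array of $n\times n$ blocks, it has $(s,t)$ block equal to the matrix product $\varphi_t\varphi_s$. Let $H_0$ be block diagonal with blocks $\varphi_s$.

\begin{lem}\label{lem:geom}
$\|\Phi^\top\Phi-I\|+\|H-H_0\|\prec\delta_0$, where $\delta_0=n^{-1/2}+\sqrt r/n\le2n^{-\varepsilon/2}$.
\end{lem}
\begin{proof}
As a vector, $\varphi_s$ is centered with covariance $\preceq2I/n^2$. Hence $\|\Phi\|\prec1$ by \eqref{eq:cols}. As a matrix, $\varphi_s=a_sa_s^\top-\Lambda_s$, where $\Lambda_s$ is diagonal and $\|\Lambda_s\|\prec1/n$. Thus $|\|\varphi_s\|_\F^2-1|\prec n^{-1/2}$ and $\|\varphi_s^2-\varphi_s\|\prec n^{-1/2}$, which handles the diagonal parts.

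The off-diagonal part of a block matrix is four times the average, over all $\mathcal S\subset[r]$, of its restriction to $s\in\mathcal S$, $t\notin\mathcal S$. So we may fix $\mathcal S$ and condition on $(a_s)_{s\in\mathcal S}$.

For the Gram matrix, $|\langle\varphi_s,\varphi_t\rangle|\prec1/n$. The columns $\Phi_{\mathcal S}^\top\varphi_t$ thus have norm $\prec\sqrt r/n$ and covariance of norm $\prec n^{-2}$, and \eqref{eq:cols} applies.

For $H$, let $Z_t$ be the block column that stacks $\varphi_t\varphi_s$ over $s\in\mathcal S$. These are independent and centered. We have
\[
\varphi_t\varphi_s=\langle a_s,a_t\rangle a_ta_s^\top-a_ta_t^\top\Lambda_s-\Lambda_t\varphi_s .
\]
The stack of the first terms has norm at most $\|a_t\|\|U\|\max_{s\in\mathcal S}|\langle a_s,a_t\rangle|\prec\delta_0$. The other two stacks have norm $\prec\sqrt r/n$. Hence $\|Z_t\|\prec\delta_0$. The $Z_t$ occupy disjoint columns, so the second variance in \eqref{eq:ros} is $\prec\delta_0^2$. For the first variance, take vectors $v_s\in\R^n$. Then
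\[
\E\Big\|\sum_{s\in\mathcal S}\varphi_s\varphi_tv_s\Big\|^2
=\sum_i\E\Big(\sum_{k,j}\varphi_t(k,j)\sum_{s\in\mathcal S}\varphi_s(i,k)v_s(j)\Big)^2
\le\frac{2\|\Phi_{\mathcal S}\|^2}{n^2}\sum_s\|v_s\|^2 .
\]
Summing over $t$ bounds that variance by $\prec r/n^2$. Now apply \eqref{eq:ros}.
\end{proof}

\begin{lem}\label{lem:sub}
$\|QU-U\|\prec n^{-\gamma/2}$ and $\operatorname{rank}Q=O(n^\gamma q)$.
\end{lem}
\begin{proof}
The rank bound is immediate, and $QU=U$ unless $r\le d$ and $M$ is absent. In that case, $\E[G\mid A]=\off(UU^\top)$.

Condition on all factors. For one fiber $y$ with mean $x$, put $Z=\off(yy^\top)$, $w_i=\E y_i^2$ and $w=\sum_iw_i$. Then
\[
(\E Z^2)_{ii'}=x_ix_{i'}(w-w_i-w_{i'})\quad(i\ne i'),\qquad(\E Z^2)_{ii}=w_i(w-w_i).
\]
Since $x_i^2\le w_i\prec n/\mu$, we get $\|\E Z^2-wxx^\top\|\prec n^3/\mu^2$ and $w\prec n^2/\mu$. By \eqref{eq:slice}, the average of $xx^\top$ over the $d^2$ fibers has norm $\prec1$, and hence so does $\E G$. The fibers are conditionally independent, so
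\[
\|\E G^2\|\prec1+d^{-2}(n^2/\mu+n^3/\mu^2)=O(L).
\]
The same bound holds given only $A$. The diagonal of $UU^\top$ is $\prec r/n\le n^{-\gamma}$. By Lemma~\ref{lem:clip}, the clipped average $\hat G$ therefore satisfies $\|\hat G-UU^\top\|\prec n^{-\gamma/2}$.

Weyl's inequality gives $\|(I-Q)UU^\top\|\le2\|\hat G-UU^\top\|$. The least singular value of $U$ exceeds $1/2$ except with exponentially small probability \citep[Theorem~4.6.1]{ver}. The claim follows.
\end{proof}

\begin{lem}\label{lem:four}
$\|\hat S-\Phi\Phi^\top\|\prec n^{-\gamma/2}$.
\end{lem}
\begin{proof}
Put $\Phi_Q=\Delta(QU\odot QU)$. If $r>d$, then $\Phi_Q=\Phi$. Otherwise $\|\Phi_Q-\Phi\|\le2\|U\|\|QU-U\|\prec n^{-\gamma/2}$.

Fix a piece. Let $c_s$ and $c_s'$ be column $s$ of $C_l/\sqrt d$ restricted to $K_1$ and $K_2$, and let $\Psi$ have columns $\psi_s=c_s\otimes c'_s$. Then $\E\Psi^\top\Psi=I$, and $\|\Psi\|^2\prec1+r/d^2=O(1)$ by \eqref{eq:cols}. Write $\E'$ for expectation given $(A,Q,C_l)$. Under $\E'$, the summands of $W_1$ and $W_2$ are independent with mean $\bar W=\Phi_Q\Psi^\top$. Since $\Psi$ is independent of $(A,Q)$,
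\[
\E[S\mid A,Q]=\Phi_Q\Phi_Q^\top .
\]
By Lemma~\ref{lem:clip} and the symmetry between $W_1$ and $W_2$, it remains to show $\|\E'SS^\top\|\prec L$. With $N_h=W_h-\bar W$,
\begin{equation}\label{eq:SS}
\|\E'SS^\top\|\le\|\bar W\|^4+\|\E'N_1\bar W^\top\bar WN_1^\top\|+\|\E'N_2^\top N_2\|\big(\|\bar W\|^2+\|\E'N_1N_1^\top\|\big),
\end{equation}
and $\|\bar W\|\prec1$.

Write $\E''$ for expectation given $Q$ and all factors. By \eqref{eq:hyp}, $r/n\le1+q/\mu$. Splitting $Y_j$ into its mean $QX_j$ and its fluctuation gives
\begin{align*}
\|\E''Y_j^\top Y_j\|&\prec1+\frac rd+\frac{n\operatorname{rank}Q}{\mu d}=O(\alpha),&\alpha&=n^{2\gamma}(1+q/\mu),\\
\|\E''Y_jY_j^\top\|&\prec1+\frac rd+\frac n\mu=O(\beta),&\beta&=n^{\gamma}(1+n/\mu).
\end{align*}
The same holds for $Y_j'$, which is independent of $Y_j$ under $\E''$. Therefore
\[
\|\E'N_h^\top N_h\|\prec\alpha^2/d,\qquad\|\E'N_hN_h^\top\|\prec\beta^2/d .
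\]
Put $\chi=n^{-\varepsilon}+q/\mu^2$. Expanding the products shows that $\alpha^2/d=O(n^{5\gamma}\chi)$ and $\alpha\beta/d=O(n^{4\gamma}\chi)$.

Consider the second term of \eqref{eq:SS}. If $r>d$, then $n=O(n^\gamma q)$, and the term is $\prec\beta^2/d=O(n^{4\gamma}\chi)$. If $r\le d$, use $\bar W^\top\bar W\preceq\|\Phi_Q\|^2\sum_s\psi_s\psi_s^\top$ and
\[
\|\E''Y_jc_sc_s^\top Y_j^\top\|\prec1+r/d+n/(\mu d)=O(1).
\]
With the same bound for $Y_j'c_s'$, this gives $\|\E'N_1\psi_s\psi_s^\top N_1^\top\|\prec1/d$. The term is then $\prec r/d\le1$.

Altogether $\|\E'SS^\top\|\prec1+n^{5\gamma}\chi+n^{8\gamma}\chi^2$. This is $O(L)$, because $\chi\le2n^{-\varepsilon}\sqrt L$ by \eqref{eq:hyp}.
\end{proof}

We use the following result \citep[Theorem~5.2]{mss}. Let $P$ be a polynomial map of degree at most $\ell$, and let $u_1,\dots,u_r\in\R^n$ satisfy a system of polynomial constraints. Suppose that $\|P(u_s)\|\ge1-\eta$ for all $s$ and $\|\sum_sP(u_s)P(u_s)^\top\|\le1+\eta$, where $\eta$ is below an absolute constant. Suppose also that the constraints imply
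\[
\sum_s\langle P(u_s),P(u)\rangle^4\ge(1-\eta)\|P(u)\|^4
\]
by a sum-of-squares proof of degree $\ell$. Then a randomized algorithm, polynomial-time for fixed $\ell$, returns $r$ unit vectors whose tensor squares are within Hausdorff distance $O(\sqrt\eta)$ of $\{P(u_s)^{\otimes2}\}$. Repetition makes its failure probability $o(1)$.

\begin{lem}\label{lem:sos}
With probability $1-o(1)$, after relabeling, there are signs $\iota_s$ with $\|\hat a_s-\iota_sa_s\|=O(\sqrt\delta)$ for all $s$.
\end{lem}
\begin{proof}
With probability $1-o(1)$, the errors in Lemmas~\ref{lem:geom} and~\ref{lem:four}, and all $|\|a_s\|^2-1|$ and $\|\Lambda_s\|$, are at most $\delta/100$. Then $u_s=a_s/\|a_s\|$ satisfies \eqref{eq:system}, and the two norm conditions hold for $P=\varphi$ with $\eta=O(\delta)$.

It remains to give the sum-of-squares proof. Put
\[
\Pi=\Phi\Phi^\top,\qquad\xi_s=u^\top\varphi_su,\qquad z=u^{\otimes3},\qquad z_1=(\Pi\otimes I)z,\qquad z_2=(I\otimes\Pi)z .
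\]
Spectral norm bounds on quadratic forms are sum-of-squares inequalities. Both $\Pi$ and $\Pi^2$ are within $O(\delta)$ of $\hat S$. So \eqref{eq:system} implies $\|z_h\|^2\ge1-O(\delta)$ and $\|z-z_h\|^2\le O(\delta)$ for $h=1,2$. Hence
\[
2\langle z_1,z_2\rangle\ge\|z_1\|^2+\|z_2\|^2-2\|z-z_1\|^2-2\|z-z_2\|^2\ge2-O(\delta).
\]
Now $\langle z_1,z_2\rangle=z^\top(\Phi\otimes I)H(I\otimes\Phi)^\top z$. Replacing $H$ by $H_0$ changes the matrix of this form by $O(\delta)$, and turns the form into $\sum_s\xi_s^3$. Thus $\sum_s\xi_s^3\ge1-O(\delta)$. Also $\sum_s\xi_s^2\le1+\delta$. Therefore
\[
\sum_s\xi_s^4=2\sum_s\xi_s^3-\sum_s\xi_s^2+\sum_s(\xi_s^2-\xi_s)^2\ge1-O(\delta).
\]
Finally, $\langle\varphi(u_s),\varphi(u)\rangle=\xi_s/\|a_s\|^2$, and $\|u\|^8-\|\varphi(u)\|_\F^4$ is a sum of squares. This gives the required inequality in degree 8.

The $r$ vectors $\varphi(u_s)$ are nearly orthonormal, so the $r$ outputs match them bijectively, up to sign and error $O(\sqrt\delta)$. Since $\|\varphi(u_s)-u_su_s^\top\|=O(\delta)$, perturbation of the leading singular vector finishes the proof.
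\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a block and its run. Since $\sqrt\delta=o(\zeta)$, the matrix $[\iota_sa_s]$ is feasible in \eqref{eq:repairA} with probability $1-o(1)$. We work on this event. On it, $\|\tilde a_s-\iota_sa_s\|\le2\zeta$ and $\|\tilde U\|\le\|U\|$.

Let $b_s,c_s$ be the columns of $B_l/\sqrt n$ and $C_l/\sqrt n$ restricted to the block. These vectors, and the sampling and noise in the block, are independent of $A$ and of the run. We have
\[
F_s=\langle\tilde a_s,a_s\rangle b_sc_s^\top+\sum_{t\ne s}\langle\tilde a_s,a_t\rangle b_tc_t^\top+n^{-1}\big[\langle\tilde a_s,y_{jk}-x_{jk}\rangle\big]_{j,k}.
\]
The coefficients in the middle sum are $\prec\zeta$ in absolute value, and their squares sum to $\prec1+r/n$. By \eqref{eq:ros}, that sum has norm $\prec\zeta+\delta_0$. Given the factors and the run, the last matrix is a sum of independent terms indexed by $(i,j,k)$. Their total variance is $\prec1/\mu$. By the $\ell_\infty$ constraint in \eqref{eq:repairA}, each has norm $\prec\sqrt r/(pn^2)\le1/\mu$. Hence $\|F_s-\iota_sb_sc_s^\top\|\prec\zeta$.

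Except with probability $n^{-\omega(1)}$, all $\|b_s\|$ and $\|c_s\|$ lie in $[1/2,1]$. Singular vector perturbation then gives $\bar b_s=\pm b_s/\|b_s\|$ and $\bar c_s=\pm\|b_s\|c_s$ with
\[
\bar b_s\bar c_s^\top=\iota_sb_sc_s^\top,\qquad\|\hat b_s-\bar b_s\|+\|\hat c_s-\bar c_s\|\prec\zeta .
\]
By \eqref{eq:cols}, the matrices $[b_s\otimes c_s]$, $[\tilde a_s\otimes b_s]$ and $[\tilde a_s\otimes c_s]$ have squared norms $\prec1+r/n^2=O(1)$. Rescaling columns by bounded factors preserves these bounds. With probability $1-o(1)$, $[\bar b_s]$ is feasible in \eqref{eq:repairB}, and on that event $\|\tilde U\odot\tilde B\|\prec1$ as well. Now write
\[
\tilde a_s\circ\tilde b_s\circ\hat c_s-a_s\circ b_s\circ c_s
=(\tilde a_s-\iota_sa_s)\circ\bar b_s\circ\bar c_s+\tilde a_s\circ(\tilde b_s-\bar b_s)\circ\bar c_s+\tilde a_s\circ\tilde b_s\circ(\hat c_s-\bar c_s).
\]
Each term has Frobenius norm $\prec\sqrt\zeta$. The inequality $\|\sum_se_s\circ f_s\circ g_s\|_\F\le\|[e_s]\|_\F\,\|[f_s\otimes g_s]\|$, with $e_s$ the difference in each term, bounds the sum over $s$ by $\prec\sqrt{r\zeta}$.

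The $a_s$ are nearly orthogonal, so the labels of the three runs are aligned correctly. Rescaling by $n^{3/2}$ and summing over the nine blocks proves both claims, since $n^{o(1)}\zeta\le n^{-\gamma/8}=n^{-\varepsilon/80}$.
\end{proof}

\section{Proof of the Lower Bound}
\subsection{Cumulants of a Haar Basis}
Let $o_1,\dots,o_r$ be the columns of a Haar orthogonal matrix $O$. Let $\cP$ partition a set of $N=2k$ \emph{slots} into blocks of even size, and attach a vector $v_a\in\R^r$ to each slot $a$. Put
\[
X_P=\sum_{s=1}^r\prod_{a\in P}\langle v_a,o_s\rangle\qquad(P\in\cP).
\]
A perfect matching $\pi$ of the slots defines a multigraph with vertex set $\cP$. Let $\comp(\pi)$ be its number of components, and put $v_\pi=\prod_{\{a,b\}\in\pi}\langle v_a,v_b\rangle$. We write $\kappa$ for joint cumulants.

\begin{lem}\label{lem:haar}
If $r\ge N^2$, then
\[
|\kappa(X_P:P\in\cP)|\le3N^{2N}\sum_\pi r^{2-k-\comp(\pi)}|v_\pi| .
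\]
\end{lem}
\begin{proof}
For matchings $\pi,\rho$, let $\operatorname{dist}(\pi,\rho)$ be $k$ minus the number of cycles of $\pi\cup\rho$. A \emph{switch} re-pairs the four slots of two pairs. One can pass from $\pi$ to $\rho$ in $\operatorname{dist}(\pi,\rho)$ switches, and each matching admits at most $k^2$ switches.

The orthogonal Weingarten formula \citep{cs} gives
\[
\E\prod_PX_P=\sum_{\pi,\rho}v_\pi\,(\mathsf G^{-1})_{\pi\rho}\,r^{\comp(\rho)},\qquad\mathsf G_{\pi\rho}=r^{k-\operatorname{dist}(\pi,\rho)}.
\]
The off-diagonal row sums of $r^{-k}\mathsf G$ are at most $\sum_{j\ge1}(k^2/r)^j<1$. The Neumann series therefore converges absolutely, and
\begin{equation}\label{eq:paths}
\E\prod_PX_P=r^{-k}\sum_{\ell\ge0}\ \sum_{\pi_0,\dots,\pi_\ell}(-1)^\ell\,v_{\pi_0}\,r^{\comp(\pi_\ell)-t}.
\end{equation}
Here consecutive matchings differ, and $t=\sum_i\operatorname{dist}(\pi_{i-1},\pi_i)$ is the length of the path.

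Suppose the blocks are divided into classes. The restriction of $\mathsf G$ to matchings that respect the classes is the Kronecker product of the corresponding matrices of the classes. The product of the moments of the classes is thus \eqref{eq:paths}, restricted to paths of such matchings. By M\"obius inversion, the cumulant is \eqref{eq:paths} restricted to paths whose multigraphs have a connected union.

We claim that every such path satisfies
\begin{equation}\label{eq:genus}
t\ge\comp(\pi_0)+\comp(\pi_\ell)-2 .
\end{equation}
Refine the path into $t$ switches. Let $g$ be the number of components of the current multigraph, and $g'$ that of the union of the multigraphs seen so far. All degrees are even, so the current multigraph has no bridge. A switch between two of its components therefore merges them. A switch within one component cannot lower $g$. By reversibility, no switch raises $g$ by more than one. If $g'$ falls, it falls by one, and $g$ also falls by one. Hence $2g'-g$ falls by at most one per switch. It starts at $\comp(\pi_0)$ and ends at $2-\comp(\pi_\ell)$, which proves \eqref{eq:genus}.

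At most $(2k^2)^t$ paths of length $t$ start at a given $\pi_0$. For $t\le2k$, \eqref{eq:genus} gives $r^{\comp(\pi_\ell)-t}\le r^{2-\comp(\pi_0)}$. For $t>2k$, the bound $\comp\le k$ gives $r^{\comp(\pi_\ell)-t}\le r^{2-\comp(\pi_0)}(4k^2)^{2k-t}$. The total weight of paths from $\pi_0$ is at most $3(2k^2)^{2k}r^{2-\comp(\pi_0)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
If $r<\sqrt n$, then $(q^2/L)^{1/4}\le\max\{1,(n/L)^{1/2}\}$. It is therefore enough to treat three cases:
\begin{enumerate}
\item[I.] $\mu\le n^{-\varepsilon/2}$, for arbitrary estimators, with $M$ given;
\item[II.] $\mu(L/n)^{1/2}\le n^{-\varepsilon}$, without $M$;
\item[III.] $\mu(L/q^2)^{1/4}\le n^{-\varepsilon}$, $\mu>n^{-\varepsilon/2}$ and $r\ge\sqrt n$, with $M$ given.
\end{enumerate}
Write positions as $e=(l,i,j,k)$. By symmetry, take $e_0=(1,1,1,1)$.

\medskip\noindent\textbf{Case I.} Reveal $A$, $M$, all $C_l$ and all observations. Let $\hat b\in[-1,1]^r$ be the posterior mean of the first row of $B_1$. If all other factor entries are also revealed, the sign $(B_1)_{1s}$ is seen through a Gaussian channel whose signal-to-noise ratio has expectation $pn^2/(\sigma^2r)=\mu/\sigma^2$. By Pinsker's inequality, the expected squared posterior mean of a uniform sign is at most twice the mutual information, and hence at most the signal-to-noise ratio. By Jensen's inequality, $\E\|\hat b\|^2\le r\mu/\sigma^2$.

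The posterior mean of the slice $j=1$ of $\T_1$ is $(A\odot C_1)\hat b$. Since $r\le n^2$, \eqref{eq:cols} gives $\|A\odot C_1\|^2\prec n^2$. By symmetry over the slice, the Bayes risk at $e_0$ is
\[
r-n^{-2}\E\|(A\odot C_1)\hat b\|^2\ge r\big(1-n^{-\varepsilon/2+o(1)}\big).
\]

\medskip\noindent\textbf{A cumulant bound for Cases II and III.} Suppose that a random vector $X$ is observed with independent standard Gaussian noise, and that $x$ is a scalar independent of the noise. Theorem~2.2 of \citet{sw} states that a polynomial of degree $D$ reduces the risk $\E x^2$ by at most $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$. Here $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_e$ copies of each $X_e$. (They take $x$ to be a function of $X$. Replacing $x$ by $\E[x\mid X]$ changes neither the reduction nor the bound.)

We apply this conditionally on $\Omega$ and on side information specified below. In each case we discard an event of the side information of probability $n^{-\omega(1)}$. By Cauchy--Schwarz, this costs $n^{-\omega(1)}$ in risk. After averaging over $\Omega$, the risk reduction divided by $r$ is at most
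\begin{equation}\label{eq:sw}
\sum_{N=1}^{D+1}(\sigma^2r)^{-N}\sum_{e_1,\dots,e_{N-1}\ne e_0}p^{v-1}\,\kappa(\T_{e_0},\dots,\T_{e_{N-1}})^2 .
\end{equation}
The cumulants are conditional on the side information, and $v$ is the number of distinct positions among $e_0,\dots,e_{N-1}$. The term $N=1$ is zero.

Let $\lambda,\nu_1,\nu_2,\nu_3$ count the distinct values of $l$, $i$, $(l,j)$ and $(l,k)$ in the sequence. We call the last three kinds of values \emph{indices}. There are at most $N^{4N}$ patterns of equalities among the four kinds of values. Each pattern is realized by at most $L^{\lambda-1}n^{\nu_1+\nu_2+\nu_3-3}$ sequences.

Let $\Gamma$ denote $((D+1)\log n)^{C}$, where the constant $C=C(\sigma)$ may change between occurrences. If $|\kappa|\le\Gamma^Nrw$ on a pattern, then that pattern contributes at most
\begin{equation}\label{eq:W}
\Gamma^N\frac{r^2}{pLn^3}\,\mathcal W,\qquad\text{where}\quad\mathcal W=p^vr^{-N}L^\lambda n^{\nu_1+\nu_2+\nu_3}w^2 .
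\end{equation}
For patterns with $N\ge3$ and a nonzero cumulant, we aim to show
\begin{equation}\label{eq:goal}
\frac{r^2}{pLn^3}\,\mathcal W\le n^{-\varepsilon(N-2)/2}.
\end{equation}
For $D\le n^c$ with $c$ small, $\Gamma\le n^{\varepsilon/12}$. These patterns then contribute at most $\sum_{N\ge3}n^{-\varepsilon N/12}=O(n^{-\varepsilon/4})$ in total, which suffices.

\medskip\noindent\textbf{Case II.} Put $\theta=\mu(L/n)^{1/2}=p(Ln^3)^{1/2}/r$. Reveal all $|A_{is}|$, and assume that they are at most $\log n$. The $r$ rank-one terms remain independent, so $|\kappa|\le\Gamma^Nr$.

Suppose $N\ge2$, so that $v\ge2$, and suppose that some index occurs in only one distinct position. Within each rank-one term, the entry at that position is independent of the entries at the other positions. The cumulant then vanishes. So we may assume that every index occurs in at least two distinct positions. This forces $v\ge3$ and $\lambda,\nu_1,\nu_2,\nu_3\le v/2$. With $w=1$,
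\[
\frac{r^2}{pLn^3}\,\mathcal W\le p\,\theta^{v-2}r^{-(N-v)} .
\]
This proves \eqref{eq:goal} when $r\ge n^{\varepsilon/2}$.

When $r<n^{\varepsilon/2}$, we argue directly on $\Omega$. Consider sets of $v\le D+1$ positions that contain $e_0$, otherwise lie in $\Omega$, and use each of their indices at least twice. Their expected number is at most
\[
\sum_{v\ge3}\Gamma^vp^{v-1}(Ln^3)^{v/2-1}=\sum_{v\ge3}\Gamma^vp\,(r\theta)^{v-2}=O(n^{-\varepsilon/4}).
\]
If there is no such set, all relevant cumulants vanish and the risk reduction is zero. Since $\Omega$ is independent of the factors, the remaining sets $\Omega$ reduce the risk by $O(rn^{-\varepsilon/4})$.

\medskip\noindent\textbf{Case III.} Put $\tau=L^{1/4}/\sqrt q$ and $\theta=\mu\tau$. Then $\theta\le n^{-\varepsilon}$, $\tau\le n^{-\varepsilon/2}$ and $\mu\le\sqrt n$.

Generate $A=RO$, where $R\in\R^{n\times r}$ is standard Gaussian and $O$ is an independent Haar orthogonal matrix. Reveal $R$ and $M=R(VO^\top)^\top$. Since $VO^\top$ is independent of $(R,O)$, the matrix $O$ is still Haar distributed. We may assume that the rows of $R$ satisfy
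\begin{equation}\label{eq:rows}
\|R_i\|^2\le r\log n,\qquad|\langle R_i,R_{i'}\rangle|\le\sqrt r\log n\quad(i\ne i').
\end{equation}

Call $(l,j,k)$ the \emph{fiber} of a position. For $N=2$, the cumulant vanishes unless $e_1$ lies in the fiber of $e_0$. It then equals $\langle R_1,R_i\rangle$ with $i\ne1$. These terms contribute $O(pn\log^2n/r)=O(\mu\log^2n/n)$ to \eqref{eq:sw}, which is small enough.

Let $N\ge3$, and call $0,\dots,N-1$ the slots. Condition on $O$ and apply the law of total cumulance \citep{bril}:
\[
\kappa(\T_{e_0},\dots,\T_{e_{N-1}})=\sum_{\cP}\Big(\prod_{P\in\cP}\omega_P\Big)\,\kappa(X_P:P\in\cP).
\]
The sum is over partitions of the slots, and $X_P=\sum_s\prod_{a\in P}\langle R_{i_a},o_s\rangle$. The number $\omega_P$ is the joint cumulant of the signs $(B_{l_a})_{j_a1}(C_{l_a})_{k_a1}$, $a\in P$, so $|\omega_P|\le|P|^{2|P|}$. In a nonzero term, every block has the following properties.
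\begin{enumerate}
\item[(i)] It has even size, by sign symmetry, and it involves only one tensor, by independence.
\item[(ii)] Either it involves only one fiber, or each of its indices $(l,j)$ and $(l,k)$ occurs in at least two of its distinct fibers. Otherwise the sign of one fiber would be independent of the rest.
\item[(iii)] It has size at least four. Indeed, a block of size two has $X_P=\langle R_i,R_{i'}\rangle$, which is constant. A joint cumulant of two or more variables vanishes if one of them is constant.
\end{enumerate}
By (i) and (iii), $\lambda\le N/4$. This is the source of the exponent $1/4$.

For a matching $\pi$, let $u(\pi)$ count its pairs with different mode-1 indices. For small $c$ we have $r\ge N^2$. Lemma~\ref{lem:haar} and \eqref{eq:rows} then give $|\kappa|\le\Gamma^Nrw$, with
\[
w^2=\max_{\cP,\pi}\ r^{-u(\pi)-2(\comp(\pi)-1)},
\]
where $\cP$ satisfies (i)--(iii). This depends only on the pattern. Fix maximizers $\cP$ and $\pi$. We distribute the factors of $\mathcal W$ over the distinct positions $e$, writing $h_e$ for the number of slots of $e$.

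\emph{Modes 2 and 3.} Call a fiber \emph{cyclic} if it occurs in a block that involves more than one fiber. Call $e$ \emph{solitary} if its fiber is not cyclic and contains no other position of the sequence. The slots of a solitary position form a union of blocks. Hence $h_e$ is even and at least four, and in particular $e\ne e_0$.

By (ii), the number of indices $(l,j)$ and $(l,k)$ that occur in cyclic fibers is at most the number of cyclic fibers. Any other fiber adds at most two indices, and it contains either a solitary position or at least two positions. Therefore
\begin{equation}\label{eq:m23}
\nu_2+\nu_3\le v+\#\{\text{solitary positions}\}.
\end{equation}

\emph{Mode 1.} We claim that
\begin{equation}\label{eq:m1}
n^{\nu_1}w^2\le\prod_eg_e,\qquad
g_e=\begin{cases}n/\sqrt q&\text{if }h_e=1,\\ \sqrt n&\text{if $e$ is solitary},\\ n&\text{otherwise}.\end{cases}
\end{equation}
Every $g_e$ is at least $\sqrt n$. This pays for the factor $n$ of each mode-1 index shared by two or more positions. Split $r^{-u(\pi)}$ by giving $r^{-1/2}$ to each slot of a pair counted by $u(\pi)$. Now let $e$ be the only position with its mode-1 index.
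\begin{itemize}
\item If $h_e=1$, its slot receives $r^{-1/2}$, and $nr^{-1/2}\le n/\sqrt q$.
\item If $e$ is solitary and $\pi$ matches one of its slots to another position, then by parity it does so for at least two. They receive $r^{-1}$ together, and $n/r\le\sqrt n$.
\item If $e$ is solitary and its slots are matched among themselves, they contain a component that avoids slot $0$. Different positions give different components, so $e$ receives a factor $r^{-2}$ from $w^2$, and $n/r^2\le\sqrt n$.
\end{itemize}
In the remaining case $g_e=n$. This proves \eqref{eq:m1}.

Combine \eqref{eq:m23}, \eqref{eq:m1} and $L^\lambda\le\prod_eL^{h_e/4}$. Then $\mathcal W$ is at most a product over positions, in which $e$ contributes $p(L^{1/4}/r)^{h_e}ng_e$, with a further factor $n$ if it is solitary. Recall that $pn^2=\mu r$ and $L^{1/4}/r=\tau\sqrt q/r\le\tau/\sqrt r$. The contribution of $e$ is therefore at most
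\[
\begin{cases}
\theta&\text{if }h_e=1,\\
\theta\tau^{h_e-1}\,r^{1-h_e/2}\sqrt n&\text{if $e$ is solitary},\\
\theta\tau^{h_e-1}\,r^{1-h_e/2}&\text{otherwise}.
\end{cases}
\]
Solitary positions have $h_e\ge4$, and $r\ge\sqrt n$. So each contribution is at most $\theta\tau^{h_e-1}$, and $\mathcal W\le\theta^v\tau^{N-v}$. Finally,
\[
\frac{r^2\theta^2}{pLn^3}=\frac{\mu r}{nq\sqrt L}\le1,
\]
because $\mu r/(nq)$ equals $p$ when $q=n$ and $\mu/n$ when $q=r$. Since $v\ge2$, the left side of \eqref{eq:goal} is at most $\theta^{v-2}\tau^{N-v}\le n^{-\varepsilon(N-2)/2}$. This proves Case~III and the theorem.\qed

\begin{thebibliography}{99}\small
\bibitem[Acar et~al.(2011)]{acar} E.~Acar, T.~G. Kolda and D.~M. Dunlavy. All-at-once optimization for coupled matrix and tensor factorizations. arXiv:1105.3422, 2011.
\bibitem[arXiv:2612.07768(2026)]{beyond} Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.
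\bibitem[Barak and Moitra(2016)]{bm} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem[Brillinger(1969)]{bril} D.~R. Brillinger. The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.}, 21, 1969.
\bibitem[Chen et~al.(2012)]{cgt} R.~Y. Chen, A.~Gittens and J.~A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference}, 1, 2012.
\bibitem[Collins and \'Sniady(2006)]{cs} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264, 2006.
\bibitem[De~Lathauwer et~al.(2007)]{foobi} L.~De~Lathauwer, J.~Castaing and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. \emph{IEEE Trans. Signal Process.}, 55, 2007.
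\bibitem[Even et~al.(2025)]{egv} B.~Even, C.~Giraud and N.~Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
\bibitem[Hopkins et~al.(2019)]{hss} S.~B. Hopkins, T.~Schramm and J.~Shi. A robust spectral algorithm for overcomplete tensor decomposition. \emph{COLT}, 2019.
\bibitem[Ibriga and Sun(2023)]{is} H.~S. Ibriga and W.~W. Sun. Covariate-assisted sparse tensor completion. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\bibitem[Kivva and Potechin(2020)]{kp} B.~Kivva and A.~Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416, 2020.
\bibitem[Li and Ng(2026)]{ln} J.~Li and M.~K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.
\bibitem[Ma et~al.(2016)]{mss} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016. Full version arXiv:1610.01980.
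\bibitem[Minsker(2018)]{minsker} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Montanari and Sun(2018)]{ms} A.~Montanari and N.~Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.}, 71, 2018.
\bibitem[Nadakuditi and Wu(2023)]{nw} R.~R. Nadakuditi and H.~Wu. Free component analysis: theory, algorithms and applications. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem[Schramm and Wein(2022)]{sw} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022. arXiv:2008.02269.
\bibitem[S{\o}rensen and De~Lathauwer(2015)]{sd} M.~S{\o}rensen and L.~De~Lathauwer. Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms. Part I: Uniqueness. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
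\bibitem[S{\o}rensen et~al.(2015)]{sdd} M.~S{\o}rensen, I.~Domanov and L.~De~Lathauwer. Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms. Part II: Algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem[Vershynin(2018)]{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wein(2023)]{wein} A.~S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023.
\bibitem[Wimalawarne and Mamitsuka(2018)]{wm} K.~Wimalawarne and H.~Mamitsuka. Efficient convex completion of coupled tensors using coupled nuclear norms. \emph{NeurIPS}, 2018.
\bibitem[Wimalawarne et~al.(2017)]{wym} K.~Wimalawarne, M.~Yamada and H.~Mamitsuka. Convex coupled matrix and tensor completion. arXiv:1705.05197, 2017.
\bibitem[Yu and Xi(2020)]{yx} C.~L. Yu and X.~Xi. Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736, 2020.
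\end{thebibliography}
\end{document}
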